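\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\renewcommand\P{\operatorname{\mathbf{P}}}
\newcommand\E{\operatorname{\mathbf{E}}}
\newcommand\M{\operatorname{\mathbf{M}}}

\begin{document}

\title{Dynkin Games for L\'evy Processes through\\ the Maximum Drawup and Drawdown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Dynkin games for an arbitrary L\'evy process by means of the laws of its maximum drawup and maximum drawdown up to one independent exponential time. Their tails are the only coefficients of a $2\times2$ linear differential system. This system solves the games whose payoffs differ by a constant and are resolvents of a continuous, strictly increasing function. In particular, the affine game is solved by quadratures for every L\'evy process with finite mean. The two laws determine the process, and their tails on $(0,\ell)$ determine exactly the process with jumps clipped at $\pm\ell$. They can also be prescribed: any two laws that satisfy an explicit differential inequality, and any two laws with log-convex densities, come from a unique L\'evy process. Finally, for general continuous payoffs with threshold equilibria, the same two tails govern the dependence of the thresholds on the strikes. A continuous, non-degenerate family of thresholds with all widths therefore identifies the process up to the unit of time.
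\end{abstract}

\section{Introduction}

In a Dynkin game two players observe a stochastic process, and either of them may end the game. The \emph{max} player collects one payoff if he stops first, and a larger one if the \emph{min} player does. The model goes back to Dynkin \cite{dynkin}, and describes callable contracts in finance \cite{kifer}. Ekstr\"om and Peskir \cite{EP} proved that a Nash equilibrium exists for a class of Markov processes that contains the L\'evy processes. The remaining problem is to find it.

For a diffusion this is done with an ordinary differential equation, see Alvarez \cite{alvarez}. For a L\'evy process the equation is non-local, because the process overshoots the boundaries. Explicit solutions have been obtained for special jump structures, for instance by Baurdoux and Kyprianou \cite{BK} and by Gapeev and K\"uhn \cite{GK}. With a single player the situation is much better. The standard one-sided problems are solved for all L\'evy processes in terms of the law of the supremum or of the infimum, see \cite{DLT,mordecki,CST}.

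Aspirot, Mordecki and Sosa \cite{AMS} brought the supremum and the infimum into games, proposing their laws as substitutes for the fundamental solutions of a diffusion. They proved a verification theorem, and used it to solve a game with affine payoffs for three processes, and a callable futures contract in Kou's model. In all these examples the Wiener--Hopf factors are rational. Two questions are left by their work. Which characteristics of a general L\'evy process govern the equilibrium of a game? Is there a differential equation that computes it?

In the present paper we answer these questions for games with threshold equilibria. The characteristics are the tails $p$ and $q$ of the \emph{maximum drawup} and the \emph{maximum drawdown} up to an exponential time, whose rate is the discount factor $r$. The equation is
\[
\chi'=z\,\frac{\chi-q\phi}{1-pq},\qquad \phi'=p\,\chi',\qquad \phi(0)=\chi(0)=1,
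\]
where the variable is the width of the continuation interval. We obtain four results.
\begin{itemize}
\item For every L\'evy process the solution of this system converges to the Wiener--Hopf factors, so that $p$ and $q$ determine the process. A sharp local version of this statement also holds (Theorem \ref{t:system}).
\item The two tails can be prescribed. A differential inequality, which is an equality for Brownian motion, is sufficient for the existence of the process. In particular, \emph{any} two laws with log-convex densities are realized (Theorem \ref{t:exist}).
\item The system solves the games with a constant gap between the payoffs, under a monotonicity condition (Theorem \ref{t:game}). Both games of \cite{AMS} are thereby solved for all L\'evy processes with the natural moment. With the previous result, this gives an infinite-dimensional family of L\'evy processes whose affine game is solved by explicit integrals.
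\item For general continuous payoffs, whenever threshold equilibria exist, they satisfy first order relations in the strikes that involve only $p$ and $q$. Consequently, a non-degenerate family of thresholds with all widths identifies the process up to the unit of time, even if the payoffs are unknown (Theorem \ref{t:payoffs}).
\end{itemize}

The closest earlier work in fluctuation theory is that of Fourati \cite{fourati}. For a general L\'evy process, she obtained a linear system of scattering type in the width of an interval, and expressed the two-sided exit and drawdown transforms through its solutions. Its coefficients are measures defined by local times. For random walks such systems go back to Baxter \cite{baxter}, whose recursion we use in Lemma \ref{l:lattice}. Our system is a close relative of Fourati's. We derive it independently, by regeneration, in a form whose coefficients are $p$ and $q$ themselves. The Brownian laws of the maximum drawup and drawdown are studied by Salminen and Vallois \cite{SV}.

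Theorem \ref{t:exist} is a two-sided counterpart of Kaluza's theorem \cite{kaluza} that log-convex sequences are renewal sequences. It plays the part that Vigon's philanthropy theorem \cite{vigon} plays for the Wiener--Hopf factors, which Hubalek and Kyprianou \cite{HK} used to construct scale functions.

The link between Dynkin games and reflection at two barriers is classical \cite{KW}. For L\'evy processes with finite mean it was established by Mordecki and Oli\'u \cite{MO}, who prove that the equilibrium is of threshold type and work out examples with exponential or stable jumps. See also Noba and Yamazaki \cite{NY} for one barrier. The verification step in Theorem \ref{t:game} rests on this known idea. What we add is the computation of the solution from $p$ and $q$. Inverse stopping problems for diffusions, with one player, are treated in \cite{EH,klimmek}.

Section \ref{s:prelim} fixes the notation. Section \ref{s:main} states and proves the four theorems. Sections \ref{s:affine} and \ref{s:futures} are devoted to the affine game and to callable futures, and Section \ref{s:concl} concludes.

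\section{Preliminaries}\label{s:prelim}

Let $X$ be a real L\'evy process with respect to a filtration that satisfies the usual conditions. It starts from $x$ under $\P_x$, and $\P=\P_0$. We write $\E e^{zX_t}=e^{t\Psi(z)}$ for $z\in i\R$, and denote the generator by $L$. Fix $r>0$ and an independent exponential time $e_r$ of rate $r$. Let $I$ and $S$ be the infimum and the supremum of $X$ on $[0,e_r]$.

We use two classical facts \cite[Lemma II.2 and Chapter VI]{bertoin}. First, under $\P$ the reversed path $\{X_t-X_{(t-s)-}\colon s\le t\}$ has the law of $\{X_s\colon s\le t\}$. Second, $X_{e_r}-I$ is independent of $I$ and has the law of $S$, and symmetrically. In particular
\begin{equation}\label{e:wh}
\frac{r}{r-\Psi(z)}=\E e^{zX_{e_r}}=\E e^{zS}\,\E e^{zI}.
\end{equation}

The \emph{maximum drawup} and the \emph{maximum drawdown} are
\[
U=\sup_{0\le s\le t\le e_r}(X_t-X_s),\qquad D=\sup_{0\le s\le t\le e_r}(X_s-X_t),
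\]
and their tails are
\[
p(u)=\P(U\ge u),\qquad q(u)=\P(D\ge u),\qquad u>0.
\]
These functions are non-increasing and left-continuous. They are smaller than one, because the paths are right-continuous. They are interchanged when $X$ is replaced by $-X$, and they do not change when $(X,r)$ is replaced by $(\{X_{t/r}\},1)$.

For $0<\ell\le\infty$, the \emph{clipped process} $X^{[\ell]}$ is the L\'evy process obtained by replacing each jump $y$ of $X$ by $(-\ell)\vee y\wedge\ell$. Thus $X^{[\infty]}=X$.

\begin{definition}[Dynkin game with strikes]\label{d:game}
Let $G_1,G_2$ be continuous functions such that, for all $x$ and $i=1,2$,
\begin{equation}\label{e:int}
\E_x\sup_{t\ge0}e^{-rt}|G_i(X_t)|<\infty,\qquad \lim_{t\to\infty}e^{-rt}G_i(X_t)=0\quad\P_x\text{-a.s.}
\end{equation}
Given strikes $(k,K)$ with $G_1-K\le G_2-k$, and stopping times $\sigma,\tau$ with values in $[0,\infty]$, put
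\[
\M_x(\sigma,\tau)=\E_x\Big(e^{-r\tau}(G_1(X_\tau)-K)\one_{\{\tau\le\sigma\}}+e^{-r\sigma}(G_2(X_\sigma)-k)\one_{\{\sigma<\tau\}}\Big),
\]
nothing being paid if nobody stops. Let $\sigma_a=\inf\{t\ge0\colon X_t\le a\}$ and $\tau_b=\inf\{t\ge0\colon X_t\ge b\}$. A pair $x_I<x_S$ is a \emph{threshold equilibrium} if, for all $x,\sigma,\tau$,
\[
\M_x(\sigma_{x_I},\tau)\le\M_x(\sigma_{x_I},\tau_{x_S})\le\M_x(\sigma,\tau_{x_S}).
\]
The middle term is then the value $V(x)$, and $x_S-x_I$ is called the \emph{width}.
\end{definition}

For $a\le b$, let $Z^{x;a,b}$ be the Skorokhod reflection of $x+X-X_0$ in $[a,b]$, started from $a\vee x\wedge b$. The reflection map is well defined on c\`adl\`ag paths and is Lipschitz for the uniform norm \cite{KLRS}. At a jump, $Z_t=a\vee(Z_{t-}+\Delta X_t)\wedge b$. The following properties come from the definition and from approximation by step paths.
\begin{itemize}
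\item[(R1)] $Z^{x;a,b}$ is non-decreasing in each of $x,a,b$, and adding a constant to all three adds it to $Z$. Hence, if each parameter changes by at most $\varepsilon$, so does $Z$.
\item[(R2)] After a time $t$, $Z$ is the reflection of the later increments of $X$, started from $Z_t$. In particular it is a strong Markov process.
\item[(R3)] Under $\P$, for $0\le x\le u$, put
\[
Y^x_t=\max\Big\{x+X_t,\ X_t-\inf_{s\le t}X_s\Big\},\qquad T^x_u=\inf\{t\ge0\colon Y^x_t\ge u\}.
\]
Then $Z^{x;0,u}\le Y^x$, with equality before $T^x_u$, and $Z^{x;0,u}=u$ at time $T^x_u$.
\end{itemize}
By quasi-left-continuity, $T^x_v\uparrow T^x_u$ a.s.\ as $v\uparrow u$. Therefore
\begin{equation}\label{e:pxu}
p(x,u):=\P(T^x_u\le e_r)=\P(U\ge u\text{ or }x+S\ge u),\qquad p(0,u)=p(u).
\end{equation}
Finally we define
\[
S_u=Z^{0;0,u}_{e_r}\in[0,u],\qquad I_u=Z^{0;-u,0}_{e_r}\in[-u,0].
\]
Note that $u+I_u=Z_{e_r}^{u;0,u}$.

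\section{Main results}\label{s:main}

The first two theorems concern the correspondence between L\'evy processes and pairs $(p,q)$.

\begin{theorem}\label{t:system}
Let $X$ be any L\'evy process and $r>0$.
\begin{itemize}
\item[\rm(i)] For $z\in\mathbb C$, the functions $\phi(u)=\E e^{zS_u}$ and $\chi(u)=\E e^{z(u+I_u)}$ are locally Lipschitz and satisfy, almost everywhere,
\begin{equation}\label{e:system}
\chi'=z\,\frac{\chi-q\phi}{1-pq},\qquad \phi'=p\,\chi'.
\end{equation}
On any interval $(0,\ell)$, they form the only locally absolutely continuous solution that tends to $(1,1)$ at the origin.
\item[\rm(ii)] For $z\in i\R$, we have $\phi(u)\to\E e^{zS}$ and $e^{-zu}\chi(u)\to\E e^{zI}$ as $u\to\infty$. Hence
\[
\frac r{r-\Psi(z)}=\lim_{u\to\infty}e^{-zu}\phi(u)\chi(u).
\]
\item[\rm(iii)] Let $\tilde X$ be another L\'evy process, with tails $\tilde p,\tilde q$ at the same rate $r$, and let $0<\ell\le\infty$. Then $p=\tilde p$ and $q=\tilde q$ on $(0,\ell)$ if and only if $X^{[\ell]}$ and $\tilde X^{[\ell]}$ have the same law.
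\end{itemize}
\end{theorem}

\begin{theorem}\label{t:exist}
Let $r>0$, and let $p,q$ be the tails of two probability laws on $[0,\infty)$, possibly with atoms at zero. Assume one of the following conditions.
\begin{itemize}
\item[\rm(a)] On $(0,\infty)$ the functions $p,q$ are of class $C^3$, with $p',q'<0$, and
\[
\lambda_+=\frac{-p'\,(1-q)}{(1-p)(1-pq)},\qquad \lambda_-=\frac{-q'\,(1-p)}{(1-q)(1-pq)}
\]
satisfy, for both signs,
\begin{equation}\label{e:liouville}
(\log\lambda_\pm)''\pm(\lambda_+-\lambda_-)'\ \ge\ \lambda_+\lambda_-.
\end{equation}
\item[\rm(b)] Both laws have positive log-convex densities on $(0,\infty)$.
\end{itemize}
Then there exists a L\'evy process, unique in law, whose maximum drawup and maximum drawdown up to $e_r$ have tails $p$ and $q$.
\end{theorem}

\begin{remark}
Condition {\rm(b)} imposes no relation between the two laws. When $p=q$, condition \eqref{e:liouville} reads $(\log\lambda)''\ge\lambda^2$, with $\lambda=-p'/(1-p^2)$. For standard Brownian motion, $p=q=1/\cosh(\gamma u)$ with $\gamma=\sqrt{2r}$, see \cite{SV}. Then $\lambda=\gamma/\sinh(\gamma u)$, and equality holds.
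\end{remark}

The other two theorems concern games.

\begin{theorem}\label{t:game}
Let $X$ be any L\'evy process. Let $h$ be continuous and strictly increasing, with $\E_x|h(X_{e_r})|<\infty$ for all $x$. Assume that $G_1=G_2=G$, where $G(x)=\E_xh(X_{e_r})$ satisfies \eqref{e:int}. Then, for strikes $h(-\infty)<k<K<h(+\infty)$, the equations
\begin{equation}\label{e:thresholds}
\E h(x_I+S_u)=k,\qquad \E h(x_S+I_u)=K,\qquad u=x_S-x_I>0,
\end{equation}
have a unique solution. It is a threshold equilibrium, and the value is
\[
V(x)=G(x)-\E h\big(Z^{x;x_I,x_S}_{e_r}\big).
\]
The map $(k,K)\mapsto(x_I,x_S)$ is a homeomorphism onto $\{x_I<x_S\}$.
\end{theorem}

The laws in \eqref{e:thresholds} are given by the system \eqref{e:system}. The law that enters $V$ is obtained from them by Lemma \ref{l:regen} below.

\begin{theorem}\label{t:payoffs}
Let $X$ be any L\'evy process, and let $G_1,G_2$ be as in Definition \ref{d:game}.
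\begin{itemize}
\item[\rm(i)] If the strikes $(k,K)$ and $(k',K')$ have threshold equilibria $(x_I,x_S)$ and $(x_I',x_S')$, then
\begin{align}
x_S<x_S'\quad&\Longrightarrow\quad K'-K\ \ge\ q(x_S'-x_I)\,(k'-k),\label{e:ineqS}\\
x_I'<x_I\quad&\Longrightarrow\quad k-k'\ \ge\ p(x_S-x_I')\,(K-K').\label{e:ineqI}
\end{align}
\item[\rm(ii)] Let $(k,K)\mapsto(x_I,x_S)$ be a continuous family of threshold equilibria on an open set $\mathcal O$ of strikes. At each point where it is differentiable and $p,q$ are continuous at $u=x_S-x_I$,
\begin{equation}\label{e:transport}
\partial_kx_S+q(u)\,\partial_Kx_S=0,\qquad \partial_Kx_I+p(u)\,\partial_kx_I=0.
\end{equation}
\item[\rm(iii)] Suppose that the family in {\rm(ii)} also consists of threshold equilibria for a second model $(\tilde X,\tilde r,\tilde G_1,\tilde G_2)$. Suppose that neither $x_I$ nor $x_S$ is constant on a non-empty open subset of $\mathcal O$, and that the widths cover $(0,\ell)$, where $0<\ell\le\infty$. Then $\{X^{[\ell]}_{t/r}\}$ and $\{\tilde X^{[\ell]}_{t/\tilde r}\}$ have the same law. In particular, $\Psi/r=\tilde\Psi/\tilde r$ if $\ell=\infty$.
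\end{itemize}
\end{theorem}

\begin{remark}
The family in Theorem \ref{t:game} satisfies the conditions on the thresholds in {\rm(iii)}, with $\ell=\infty$. Nothing of this kind is true with one player. For any L\'evy process and any bounded, continuous, strictly increasing $Q$, the stopping problem with payoff $\E_xQ(S)-K$ has optimal threshold $Q^{-1}(K)$ for $K$ in the range of $Q$, see \cite{CST}.
\end{remark}

\subsection{Proof of Theorem \ref{t:system}}

The proof rests on the following effect of moving one barrier.

\begin{lemma}\label{l:regen}
Let $f\in C^1(\R)$ and $w(x,u)=\E f(Z^{x;0,u}_{e_r})$ for $0\le x\le u$. Then $w$ is locally Lipschitz and, for $u>0$,
\begin{align}
w(x,u)&=w(x,x)+\int_x^up(x,v)\,\frac{d}{dv}\big[w(v,v)\big]\,dv,\label{e:regen}\\
1-p(x,u)&=\P(S_u<u-x)-p(u)\,\P(I_u<-x).\label{e:passage}
\end{align}
\end{lemma}

\begin{proof}
The Lipschitz property follows from (R1). Let $x\le u<v$, and compare $Z^{x;0,u}$ with $Z^{x;0,v}$. They differ by at most $v-u$, and they coincide before $T^x_u$. At time $T^x_v$ the second one equals $v$, so the first one equals $u$.

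We split the expectation according to the events $\{e_r<T^x_u\}$, $\{T^x_u\le e_r<T^x_v\}$ and $\{T^x_v\le e_r\}$. On the last one we use (R2) and the lack of memory of $e_r$. This gives
\[
\big|w(x,v)-w(x,u)-p(x,v)\,[w(v,v)-w(u,u)]\big|\le (v-u)\,\big[p(x,u)-p(x,v)\big]\max_{[0,v]}|f'|.
\]
Divide by $v-u$ and let $v\downarrow u$. Since $p(x,\cdot)$ is monotone, it is continuous outside a countable set, and we obtain \eqref{e:regen}.

Restarting $Z^{0;0,u}$ at $T^0_u$ gives
\[
\P(S_u<u-x)=\P(X_{e_r}-I<u-x,\ U<u)+p(u)\,\P(u+I_u<u-x).
\]
Time reversal preserves $U$ and turns $X_{e_r}-I$ into $S$. By \eqref{e:pxu}, the first term on the right is $1-p(x,u)$.
\end{proof}

Taking $x=0$ in \eqref{e:regen}, first for $X$ and then for $-X$, we obtain for $f\in C^1(\R)$ and almost every $u$
\begin{equation}\label{e:pair}
\frac d{du}\E f(S_u)=p(u)\frac d{du}\E f(u+I_u),\qquad
\frac d{du}\E f(I_u)=q(u)\frac d{du}\E f(S_u-u).
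\end{equation}

\begin{proof}[Proof of Theorem \ref{t:system}]
(i) With $f(y)=e^{zy}$, the relations \eqref{e:pair} become $\phi'=p\chi'$ and $\chi'-z\chi=q(\phi'-z\phi)$. This is \eqref{e:system}.

The coefficients of the system are locally bounded on $(0,\infty)$, although they may blow up at the origin. The trace of its matrix is
\[
\frac{-zpq}{1-pq}+\frac z{1-pq}=z.
\]
So the Wronskian of two solutions is a constant times $e^{zu}$. If both solutions tend to $(1,1)$ at the origin, the constant is zero. They are then proportional, and hence equal.

(ii) By (R3), $S_u=X_{e_r}-I$ on $\{U<u\}$. Symmetrically, $I_u=X_{e_r}-S$ on $\{D<u\}$. Let $u\to\infty$ and use \eqref{e:wh}.

(iii) For $u<\ell$, clipping does not alter $T^0_u$. Indeed, a jump of size at least $\ell$ takes $Y^0$ from $[0,u)$ above $u$, and a jump of size at most $-\ell$ takes it to zero. The same holds for $-X$, and this proves sufficiency.

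Conversely, assume that the tails agree on $(0,\ell)$. By (i), the laws of $S_u$ and $I_u$ are the same for both processes when $u<\ell$. By \eqref{e:passage} so is $p(x,u)$. By \eqref{e:regen} so is the kernel
\[
Rg(x)=\E g\big(Z^{x;0,u}_{e_r}\big),\qquad x\in[0,u].
\]
Let $f$ be smooth, with $f'$ compactly supported in $(0,u)$, and apply It\^o's formula to $f(Z)$. The continuous part of the reflection does not contribute, since $f'$ vanishes near the barriers. The jumps of $f(Z)$ are $f(Z_{t-}+\Delta X_t)-f(Z_{t-})$, since $f$ is constant on each side of $(0,u)$. Therefore $f(Z_t)-\int_0^tLf(Z_s)\,ds$ is a martingale, and
\[
R(f-Lf/r)=f=R(f-\tilde Lf/r)\quad\text{on }[0,u].
\]
The continuous function $g=Lf-\tilde Lf$ thus satisfies $Rg=0$. By the Markov property, $\int_0^te^{-rs}\E g(Z_s^{x;0,u})\,ds=0$ for all $t$. Right-continuity gives $g=0$ on $[0,u]$.

By translation, $Lf(0)=\tilde Lf(0)$ whenever the support of $f'$ and the origin lie in an open interval of length less than $\ell$. Splitting $f'$ into two parts, this extends to all smooth $f$ with $f'$ compactly supported in $(-\ell,\ell)$. For such $f$, the number $Lf(0)$ is not changed by clipping. Choosing $f$ that vanish near zero shows that the clipped processes have the same jump measure. Choosing then $f(y)=y$ and $f(y)=y^2$ near zero shows that they have the same drift and Gaussian coefficient.
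\end{proof}

\subsection{Proof of Theorem \ref{t:exist}}

Uniqueness is contained in Theorem \ref{t:system}. For existence we may take $r=1$. The process is constructed on a lattice and then obtained as a limit, by means of the following two lemmas.

\begin{lemma}\label{l:closed}
Let $X^n$ be L\'evy processes whose maximum drawups and drawdowns $U^n,D^n$ converge in law to two probability laws. Then these are the laws of $U$ and $D$ for some L\'evy process.
\end{lemma}

\begin{proof}
Since $|X^n_{e_r}|\le U^n\vee D^n$, the variables $X^n_{e_r}$ are tight. Their characteristic functions $r/(r-\Psi_n)$ are therefore equicontinuous at zero. The same is then true of $\Psi_n$, so the variables $X^n_1$ are tight. A subsequence converges to an infinitely divisible law, and the corresponding processes converge in the Skorokhod space to a L\'evy process \cite[Corollary VII.3.6]{JS}. The maximum drawup and drawdown on $[0,t]$ are continuous functionals at every path that is continuous at $t$. Integrating over $t$ completes the proof.
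\end{proof}

\begin{lemma}\label{l:lattice}
Let $(\alpha_n)_{n\ge0}$ and $(\beta_n)_{n\ge0}$ be positive summable sequences with $\alpha_0=\beta_0=1$. For $n\ge1$ put $\gamma_n=1-\alpha_n\beta_n$, and assume
\begin{equation}\label{e:kaluza}
\gamma_n\,\alpha_{n-1}\alpha_{n+1}\ge\alpha_n^2,\qquad \gamma_n\,\beta_{n-1}\beta_{n+1}\ge\beta_n^2.
\end{equation}
Define $\kappa_1=\hat\kappa_1=1$ and
\[
\kappa_{n+1}=\kappa_n+\alpha_n\hat\kappa_n,\qquad \hat\kappa_{n+1}=\hat\kappa_n+\beta_n\kappa_n,\qquad d_{n+1}=\gamma_nd_n,
\]
with $d_1$ chosen so that the limits satisfy $d_\infty=\kappa_\infty\hat\kappa_\infty$. Then there is a compound Poisson process on $\mathbb Z$ such that, for $r=1$ and $n\ge1$,
\begin{equation}\label{e:odds}
\frac{p(n)}{1-p(n)}=\sum_{j\ge n}\frac{\alpha_jd_j}{\kappa_j\kappa_{j+1}},\qquad
\frac{q(n)}{1-q(n)}=\sum_{j\ge n}\frac{\beta_jd_j}{\hat\kappa_j\hat\kappa_{j+1}}.
\end{equation}
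\end{lemma}

\begin{proof}
By \eqref{e:kaluza}, $\gamma_n>0$. By summability, $\kappa_\infty,\hat\kappa_\infty<\infty$ and $\prod_n\gamma_n>0$, so $d_1$ is well defined.

\emph{Step 1: the candidate.} Define functions on $\mathbb Z$ by $v_1=\hat v_1=\one_{\{0\}}$ and
\[
v_{n+1}(j)=v_n(j)+\alpha_n\hat v_n(j-n),\qquad \hat v_{n+1}(j)=\hat v_n(j)+\beta_nv_n(j+n).
\]
They are non-negative, equal to one at zero, and supported on $\{0,\dots,n-1\}$ and $\{1-n,\dots,0\}$ respectively. Their masses are $\kappa_n$ and $\hat\kappa_n$. Put $c_0=d_1$, and define $c_n$ and $c_{-n}$ recursively by
\[
(c*v_n)(n)=-\alpha_nd_n,\qquad (c*\hat v_n)(-n)=-\beta_nd_n.
\]
We have $(c*v_{n+1})(j)=(c*v_n)(j)+\alpha_n(c*\hat v_n)(j-n)$, and similarly for $\hat v_{n+1}$. Induction on $n$ then gives
\begin{equation}\label{e:orth}
(c*v_n)(j)=(c*\hat v_n)(-j)=d_n\one_{\{j=0\}},\qquad 0\le j<n.
\end{equation}
We shall prove that $\Pi_j=-c_j$, $j\ne0$, is the required jump measure.

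\emph{Step 2: positivity.} For $m\ge0$ let
\[
w_n(m)=-\frac{(c*v_n)(n+m)}{\alpha_n},\qquad g_n(m)=-(c*\hat v_n)(m),\qquad \varrho_n=\frac{\alpha_{n+1}}{\alpha_n}.
\]
The recursions of Step 1 read
\begin{align*}
w_n(m+1)&=\varrho_nw_{n+1}(m)-g_n(m+1),\\
g_{n+1}(m+1)&=g_n(m+1)+\alpha_n\beta_nw_n(m+1),
\end{align*}
and $g_1(m+1)=\Pi_{m+1}=\varrho_0w_1(m)$. Eliminating $g$, we obtain
\begin{equation}\label{e:cone}
\begin{aligned}
w_1(m+1)&=\varrho_1w_2(m)-\varrho_0w_1(m),\\
w_{n+1}(m+1)-\gamma_nw_n(m+1)&=\varrho_{n+1}w_{n+2}(m)-\varrho_nw_{n+1}(m).
\end{aligned}
\end{equation}
We claim that, for every $m\ge0$,
\[
w_1(m)\ge0\qquad\text{and}\qquad w_{n+1}(m)\ge\gamma_nw_n(m)\quad\text{for all }n\ge1.
\]
This is true for $m=0$, because $w_n(0)=d_n$. Suppose that it is true for $m$. Then all $w_n(m)$ are non-negative. Since \eqref{e:kaluza} says that $\gamma_n\varrho_n\ge\varrho_{n-1}$, we get
\[
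\varrho_nw_{n+1}(m)-\varrho_{n-1}w_n(m)\ge(\gamma_n\varrho_n-\varrho_{n-1})\,w_n(m)\ge0.
\]
By \eqref{e:cone} the claim holds for $m+1$. Hence $\Pi_j\ge0$ for $j>0$, and by symmetry for $j<0$.

\emph{Step 3: total mass.} For $0<j<n$, \eqref{e:orth} gives
\[
c_0v_n(j)=\sum_{i\ne j}v_n(i)\Pi_{j-i}\ge\Pi_j.
\]
Thus $\sum_{j>0}\Pi_j\le c_0\kappa_\infty$, and symmetrically, so $c$ is summable. The sequences $v_n,\hat v_n$ increase to summable limits $v,\hat v$. By \eqref{e:orth}, $c*v$ vanishes on the positive integers and equals $d_\infty$ at zero. The same is then true of $c*v*\hat v$. By symmetry, this function also vanishes on the negative integers. Summing it over $\mathbb Z$ gives $\sum_jc_j=d_\infty/(\kappa_\infty\hat\kappa_\infty)=1$, that is,
\[
c_0=1+\sum_{j\ne0}\Pi_j.
\]

\emph{Step 4: the tails.} Let $X$ be the compound Poisson process with jump measure $\Pi$, and let $\mu_n(j)=\P(Y^0_{e_r}=j,\ U<n)$. This is the Green function of the chain $Y^0$, killed at rate one and on leaving $\{0,\dots,n-1\}$. Its balance equations at the sites $0<j<n$ are $(c*\mu_n)(j)=0$. They form a strictly diagonally dominant system once $\mu_n(0)$ is given. So $\mu_n=\mu_n(0)v_n$ by \eqref{e:orth}. Consequently
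\[
1-p(n)=\mu_n(0)\kappa_n,\qquad p(n)=\sum_i\mu_n(i)\sum_{j\ge n}\Pi_{j-i}=\mu_n(0)s_n,
\]
where $s_n=-\sum_{j\ge n}(c*v_n)(j)$. The left sides of \eqref{e:odds} are therefore $s_n/\kappa_n$ and $\hat s_n/\hat\kappa_n$, with $\hat s_n=-\sum_{j\le-n}(c*\hat v_n)(j)$.

The function $c*\hat v_n$ has total sum $\hat\kappa_n$, and its sum over the negative integers is $-\hat s_n$. Using $(c*v_{n+1})(n)=0$, we find
\[
s_{n+1}=s_n-\alpha_n(\hat\kappa_n+\hat s_n),\qquad\text{and likewise}\qquad \hat s_{n+1}=\hat s_n-\beta_n(\kappa_n+s_n).
\]
In matrix form,
\[
H_{n+1}=\begin{pmatrix}1&-\alpha_n\\-\beta_n&1\end{pmatrix}H_n,\qquad H_n=\begin{pmatrix}\kappa_n+s_n&s_n\\ \hat s_n&\hat\kappa_n+\hat s_n\end{pmatrix}.
\]
As $\det H_1=1+s_1+\hat s_1=c_0=d_1$, we have $\det H_n=d_n$ for all $n$. Hence
\[
s_n\kappa_{n+1}-s_{n+1}\kappa_n=\alpha_n\big(s_n\hat\kappa_n+\kappa_n\hat\kappa_n+\kappa_n\hat s_n\big)=\alpha_nd_n.
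\]
Divide by $\kappa_n\kappa_{n+1}$ and sum, using $p(n)\to0$. This gives the first formula in \eqref{e:odds}, and the second is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exist}]
Introduce
\[
\xi=\frac p{1-p},\qquad \eta=\frac q{1-q},\qquad N=1+\xi+\eta,
\]
so that $\lambda_+=-\xi'/N$ and $\lambda_-=-\eta'/N$.

\emph{Case} (a). The hypothesis is preserved when $p,q$ are replaced by $p(\cdot+s),q(\cdot+s)$, and by Lemma \ref{l:closed} we may afterwards let $s\downarrow0$. So we assume that $p,q\in C^3[0,\infty)$, with negative derivatives and $p(0),q(0)<1$. Put
\[
\kappa(u)=e^{\int_0^u\lambda_+},\qquad \hat\kappa(u)=e^{\int_0^u\lambda_-},\qquad A=\lambda_+\frac{\kappa}{\hat\kappa},\qquad B=\lambda_-\frac{\hat\kappa}{\kappa}.
\]
Then $\kappa\hat\kappa=N(0)/N$, $\kappa'=A\hat\kappa$ and $\hat\kappa'=B\kappa$. Condition \eqref{e:liouville} becomes
\[
(\log A)''\ge AB,\qquad (\log B)''\ge AB.
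\]
The functions $A,B$ are integrable and convex, hence non-increasing. Their product is convex too, being log-convex.

For $\varepsilon>0$ let $\varepsilon'=\varepsilon\,(1+\varepsilon^2A(0)B(0))^{-1/2}$, and for $n\ge1$ define
\[
\alpha_n=\varepsilon'A(n\varepsilon),\qquad \beta_n=\varepsilon'B(n\varepsilon).
\]
Let $n\ge2$ and $t=\varepsilon^2(AB)(n\varepsilon)$. By convexity of $AB$,
\[
\log\frac{\alpha_{n-1}\alpha_{n+1}}{\alpha_n^2}=\int_{-\varepsilon}^\varepsilon(\varepsilon-|s|)(\log A)''(n\varepsilon+s)\,ds\ge t,
\]
while $\gamma_n\ge1-t/(1+t)\ge e^{-t}$. The same estimate holds for $\beta$, so \eqref{e:kaluza} is true for $n\ge2$. For $n=1$ it is true when $\varepsilon$ is small, because its left sides are of order $\varepsilon$ and its right sides of order $\varepsilon^2$. Let $X^\varepsilon$ be $\varepsilon$ times the process of Lemma \ref{l:lattice}.

As $\varepsilon\to0$, the step functions $\alpha_{\lceil u/\varepsilon\rceil}/\varepsilon$ and $\beta_{\lceil u/\varepsilon\rceil}/\varepsilon$ converge to $A$ and $B$ in $L^1(0,\infty)$. By Gronwall's inequality, $\kappa_{\lceil u/\varepsilon\rceil}\to\kappa(u)$ and $\hat\kappa_{\lceil u/\varepsilon\rceil}\to\hat\kappa(u)$ uniformly on $(0,\infty)$. Since $\sum_{n\ge1}\alpha_n\beta_n=O(\varepsilon)$, we also have $d_n\to\kappa(\infty)\hat\kappa(\infty)=N(0)$ uniformly in $n$. The first sum in \eqref{e:odds}, at $n=\lceil u/\varepsilon\rceil$, therefore converges to
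\[
\int_u^\infty\frac{N(0)A}{\kappa^2}\,dv=\int_u^\infty N\lambda_+\,dv=\xi(u).
\]
Similarly, the second sum converges to $\eta(u)$. The tails of $X^\varepsilon$ thus converge to $p$ and $q$, and Lemma \ref{l:closed} concludes.

\emph{Case} (b). Replace $p$ by $\int p(\cdot+s)\zeta(s)\,ds$, where $\zeta$ is a smooth probability density supported in $(\varepsilon,2\varepsilon)$, and do the same with $q$. Mixtures of log-convex functions are log-convex. By Lemma \ref{l:closed} we may thus assume that $p,q$ are smooth, and it suffices to check \eqref{e:liouville}.

Let $F=1-p$. Then $F'$ is log-convex and integrable, so $F''\le0$. Put $t=1/N$, and observe that $0<t\le F$. Using $(\log N)'=-\lambda_+-\lambda_-$, we compute
\[
(\log\lambda_+)''+(\lambda_+-\lambda_-)'-\lambda_+\lambda_-=\Phi(t)+\xi'\eta'\,t^2,
\]
where, at a fixed point $u$,
\[
\Phi(s)=(\log(-\xi'))''-2\xi''s+2(\xi')^2s^2.
\]
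Here $\xi'\eta'>0$. Since $\xi=1/F-1$, we have for $0\le s\le F$
\[
\Phi'(s)\le-2\xi''+4(\xi')^2F=\frac{2F''}{F^2}\le0.
\]
Therefore $\Phi(t)\ge\Phi(F)=(\log F')''\ge0$. The other sign is symmetric.
\end{proof}

\subsection{Proof of Theorem \ref{t:game}}

We begin with the thresholds and find the strikes. Given $a<b$, let
\[
w(x)=\E h\big(Z^{x;a,b}_{e_r}\big),\qquad \Gamma(a,b)=(k,K)=(w(a),w(b)).
\]
The function $w$ equals $k$ on $(-\infty,a]$ and $K$ on $[b,\infty)$. It is strictly increasing on $[a,b]$, by (R1) and the right-continuity of the paths. Moreover $h(a)\le k<K\le h(b)$. The equations \eqref{e:thresholds} say that $\Gamma(x_I,x_S)=(k,K)$.

Put $V=G-w$, so that $G-K\le V\le G-k$. Under $\P_x$ write $Z=Z^{x;a,b}$. For any stopping time $\rho$, the strong Markov properties of $X$ and $Z$ give
\begin{align*}
G(x)&=\E_x\Big(\int_0^\rho re^{-rt}h(X_t)\,dt+e^{-r\rho}G(X_\rho)\Big),\\
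w(x)&=\E_x\Big(\int_0^\rho re^{-rt}h(Z_t)\,dt+e^{-r\rho}w(Z_\rho)\Big).
\end{align*}
Take $\rho=\tau\wedge\sigma_a$, with $\tau$ arbitrary. By (R1) and (R3), $Z$ lies below the process reflected only at $a$. Hence $Z_t\le X_t\vee a$ for $t\le\sigma_a$. It follows that $h(Z_t)\le h(X_t)$ for $t<\rho$, and that $w(Z_\rho)\le w(X_\rho)$. Subtracting the two identities,
\[
V(x)\ge\E_x\big(e^{-r\rho}V(X_\rho)\big)\ge\M_x(\sigma_a,\tau).
\]
In the same way $V(x)\le\M_x(\sigma,\tau_b)$ for all $\sigma$. So $(a,b)$ is a threshold equilibrium for the strikes $\Gamma(a,b)$, with value $V$.

It remains to show that $\Gamma$ is a homeomorphism from $\{a<b\}$ onto the connected set $\mathcal K=\{h(-\infty)<k<K<h(+\infty)\}$. It is continuous by (R1). It is injective, because the strikes determine the value, and
\[
\{V=G-k\}=(-\infty,a],\qquad \{V=G-K\}=[b,\infty).
\]
By invariance of domain, it is a homeomorphism onto an open subset of $\mathcal K$. We check that this subset is closed in $\mathcal K$.

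Let $\Gamma(a_n,b_n)=(k_n,K_n)$ converge in $\mathcal K$. As $S_u\le X_{e_r}-I$, we have $k_n\le\E h(a_n+S)$. Furthermore $\E h^+(S)<\infty$, since $\E h^+(y+X_{e_r})\ge\P(I>-y)\,\E h^+(S)$ for every $y>0$. By monotone convergence, $\E h(a+S)\to h(-\infty)$ as $a\to-\infty$. Hence $a_n$ is bounded below, and symmetrically $b_n$ is bounded above. A subsequence converges to some $a\le b$. Equality is excluded by $h(a_n)\le k_n<K_n\le h(b_n)$. So the limit of $(k_n,K_n)$ is $\Gamma(a,b)$. \qed

\subsection{Proof of Theorem \ref{t:payoffs}}

(i) Write $a=x_I$ and $b=x_S'$, and take $x\in[x_S,b)$. Let
\[
P_+=\P_x(\tau_b\le\sigma_a\wedge e_r),\qquad P_-=\P_x(\sigma_a\le\tau_b\wedge e_r),\qquad P_0=1-P_+-P_->0.
\]
Mark with a prime the quantities of the game with strikes $(k',K')$. The max player can always stop at once, and he does so at $x$ in the first game. The two equilibrium properties therefore give
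\begin{align*}
G_1(x)-K'\le V'(x)\le\M'_x(\sigma_a,\tau_b)&=\M_x(\sigma_a,\tau_b)-(K'-K)P_+-(k'-k)P_-\\
&\le G_1(x)-K-(K'-K)P_+-(k'-k)P_-.
\end{align*}
That is,
\begin{equation}\label{e:ratio}
K'-K\ge\frac{P_-}{P_-+P_0}\,(k'-k).
\end{equation}
We claim that
\begin{equation}\label{e:sandwich}
q(b-a)\le\frac{P_-}{P_-+P_0}\le q(x-a).
\end{equation}
Let $\hat T_v$ be the first time at which the drawdown $\sup_{s\le t}X_s-X_t$ is at least $v$. Then $q(v)=\P_x(\hat T_v\le e_r)$. At time $\tau_b$ the drawdown is zero and starts afresh.

For $v=b-a$ we have $\hat T_v\ge\sigma_a\wedge\tau_b$. Hence $q(v)\le P_-+P_+q(v)$, which is the first inequality.

For $v=x-a$ we have $\hat T_v\le\sigma_a$. Put $P^*=\P_x(\tau_b\le\hat T_v\wedge e_r)$. Restarting at $\tau_b$ gives
\[
P_-\le\P_x(\hat T_v\le\tau_b\wedge e_r)=q(v)(1-P^*),\qquad
P_0\ge\P_x(e_r<\hat T_v\wedge\tau_b)=(1-q(v))(1-P^*).
\]
This proves the second inequality.

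Now let $x\uparrow b$. As $q$ is left-continuous, \eqref{e:ratio} and \eqref{e:sandwich} yield \eqref{e:ineqS}. Interchanging the players and replacing $X$ by $-X$ gives \eqref{e:ineqI}.

(ii) Let $(s,t)$ be a direction with $s\,\partial_kx_S+t\,\partial_Kx_S>0$. Applying \eqref{e:ineqS} to a small displacement in this direction and passing to the limit, we get $t\ge q(u)s$. Thus the gradient of $x_S$ is a non-negative multiple of $(-q(u),1)$. The second equation follows from \eqref{e:ineqI} in the same way.

(iii) Let $u\in(0,\ell)$ be a continuity point of $q$ and $\tilde q$, and suppose that $q(u)<\tilde q(u)$. Choose $q(u)<\theta_1<\theta_2<\tilde q(u)$. Since $u$ is the width at some point of $\mathcal O$, there is a disc around that point such that
\[
q\big(x_S(\mathbf s')-x_I(\mathbf s)\big)<\theta_1,\qquad \tilde q\big(x_S(\mathbf s')-x_I(\mathbf s)\big)>\theta_2
\]
for all strikes $\mathbf s,\mathbf s'$ in the disc. Take two such points with $\mathbf s'=\mathbf s+t(1,\theta_i)$ and $t>0$.

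If $x_S(\mathbf s)<x_S(\mathbf s')$, then \eqref{e:ineqS} for the second model gives $\theta_i>\theta_2$. If $x_S(\mathbf s')<x_S(\mathbf s)$, then \eqref{e:ineqS} for the first model, with the two points interchanged, gives $\theta_i<\theta_1$. Both are impossible. So $x_S$ is constant along all segments of slope $\theta_1$ or $\theta_2$ in the disc. It is then locally constant there, contrary to the hypothesis.

The case $\tilde q(u)<q(u)$ is symmetric. By left-continuity, $q=\tilde q$ on $(0,\ell)$. Using \eqref{e:ineqI} we get $p=\tilde p$ on $(0,\ell)$. It remains to apply Theorem \ref{t:system}(iii) to $\{X_{t/r}\}$ and $\{\tilde X_{t/\tilde r}\}$. \qed

\section{Affine payoffs for every L\'evy process}\label{s:affine}

The game with payoffs $x-\delta$ and $x+\delta$ is solved in \cite[Theorem 2]{AMS} when $S$ and $-I$ are exponential, with possible atoms at zero. The general solution is the following.

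\begin{corollary}\label{c:affine}
Assume $\E|X_1|<\infty$, and let $m=\E X_1/r$. For $\delta>0$, the game with payoffs $x-\delta$ and $x+\delta$ has the threshold equilibrium
\[
x_I=m-\delta-\int_0^u\frac{p(1-q)}{1-pq}\,dv,\qquad x_S=m+\delta+\int_0^u\frac{q(1-p)}{1-pq}\,dv,
\]
where $u$ is the unique solution of
\[
\int_0^u\frac{(1-p)(1-q)}{1-pq}\,dv=2\delta.
\]
For almost every $\delta$,
\begin{equation}\label{e:slopes}
\frac{dx_S}{d\delta}=\frac{1+q(u)}{1-q(u)},\qquad \frac{dx_I}{d\delta}=-\frac{1+p(u)}{1-p(u)}.
\end{equation}
In particular, $x_S$ is concave and $x_I$ is convex in $\delta$, and these two curves determine $\Psi/r$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{t:game} with $h(x)=x-m$, $G(x)=x$, $k=-\delta$ and $K=\delta$. Condition \eqref{e:int} follows from $\E\sup_{t\le1}|X_t|<\infty$, see \cite[Theorem 25.18]{sato}, and from the law of large numbers. The equations \eqref{e:thresholds} are
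\[
x_I=m-\delta-\E S_u,\qquad x_S=m+\delta-\E I_u.
\]
With $f(y)=y$, the relations \eqref{e:pair} give
\[
\frac d{du}\E S_u=\frac{p(1-q)}{1-pq},\qquad \frac d{du}\E I_u=-\frac{q(1-p)}{1-pq}.
\]
This proves the formulas for the thresholds, and $u=x_S-x_I$ is the equation for $u$. Its integrand is bounded away from zero on compact subsets of $(0,\infty)$, and tends to one. So $u$ is an increasing, locally Lipschitz function of $\delta$ that covers $(0,\infty)$. Differentiation gives \eqref{e:slopes}. Hence the two curves determine $p$ and $q$, and Theorem \ref{t:system} applies.
\end{proof}

\subsection{Brownian motion}

For standard Brownian motion, $p=q=1/\cosh(\gamma u)$ with $\gamma=\sqrt{2r}$. Corollary \ref{c:affine} gives $x_I=-x_S$ and
\[
x_S=\delta+\gamma^{-1}\tanh(\gamma x_S).
\]
For $r=\delta=1$ the root is $1.6955$, in agreement with \cite{AMS}.

\subsection{Processes with prescribed drawup and drawdown}

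Choose any two laws with positive log-convex densities and finite means. Theorem \ref{t:exist} provides a L\'evy process, which has finite mean because $|X_{e_r}|\le U\vee D$. Its affine game is solved by Corollary \ref{c:affine}. The constant $m$ is explicit as well, since
\[
m=\E S+\E I=\int_0^\infty\frac{p-q}{1-pq}\,dv.
\]

The simplest choice is $p(u)=q(u)=e^{-u}$. By uniqueness the process is symmetric. The equation for the width is $2\delta=\int_0^u\tanh(v/2)\,dv$, so that
\[
x_S=-x_I=\operatorname{arcosh}(e^{\delta}).
\]
We can identify the process from \eqref{e:system}. With $C=\chi-e^{-u}\phi$, the system reads
\[
\phi'=\frac{ze^{-u}}{1-e^{-2u}}\,C,\qquad C'=zC+e^{-u}\phi.
\]
Eliminating $C$ and putting $s=e^{-2u}$ leads to the hypergeometric equation
\[
s(1-s)\phi_{ss}+\Big(\frac{1+z}2-\frac{z+3}2\,s\Big)\phi_s-\frac z4\,\phi=0.
\]
The solution with $\phi\to1$ and $C\to0$ as $u\to0$ is
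\begin{equation}\label{e:hyper}
\phi(u)={}_2F_1\big(\tfrac12,\tfrac z2;1;1-e^{-2u}\big).
\end{equation}
By Gauss's formula and Theorem \ref{t:system}(ii),
\[
\E e^{zS}=\frac{\Gamma(\frac{1-z}2)}{\sqrt\pi\,\Gamma(1-\frac z2)},\qquad
\Psi(i\theta)=r\Big(1-\frac{\pi\theta}2\coth\frac{\pi\theta}2\Big).
\]
This is the symmetric pure jump process with L\'evy density $r/(2\sinh^2y)$, which belongs to a family studied by Kuznetsov \cite{kuznetsov}. It has unbounded variation and jumps in both directions.

\section{Callable futures in a general L\'evy market}\label{s:futures}

In the perpetual callable futures contract of \cite{AMS}, the holder receives $e^x-K$ if he exercises, and $e^x-k$ if the issuer calls, where $0<k<K$.

\begin{corollary}\label{c:futures}
Assume $\Psi(1):=\log\E e^{X_1}<r$. Let $(\phi,\chi)$ be the solution of \eqref{e:system} with $z=1$ that tends to $(1,1)$ at the origin. Then the equation $\phi(u)/\chi(u)=k/K$ has a unique root $u>0$, and
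\[
e^{x_I}=\frac{rk}{(r-\Psi(1))\,\phi(u)},\qquad x_S=x_I+u
\]
is a threshold equilibrium. For one fixed $K$, the two thresholds as functions of $k\in(0,K)$ determine $\Psi/r$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{t:game} with $G(x)=e^x$ and $h(x)=(1-\Psi(1)/r)e^x$. Condition \eqref{e:int} holds by \cite[Lemma 1]{mordecki}, and because $e^{X_t-t\Psi(1)}$ is a positive martingale. The equations \eqref{e:thresholds} become
\[
h(x_I)\,\phi(u)=k,\qquad h(x_I)\,\chi(u)=K,
\]
and the first assertion follows. Multiplying both strikes by a constant translates both thresholds by its logarithm. So one value of $K$ gives the thresholds for all strikes, and Theorem \ref{t:payoffs}(iii) applies.
\end{proof}

As $k\downarrow0$ we have $u\to\infty$, because $\phi/\chi\ge e^{-u}$. Then $e^{x_S}\to K\,\E e^S$, the threshold of the perpetual call found in \cite{mordecki}.

For an example, let $p(u)=q(u)=e^{-\mu u}$ with $\mu>1$. This is the process of \eqref{e:hyper} divided by $\mu$, and $\Psi(1)=r\big(1-\frac\pi{2\mu}\cot\frac\pi{2\mu}\big)<r$. By symmetry, the width is the root of
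\[
e^{-u}\,\frac{{}_2F_1\big(\frac12,\frac1{2\mu};1;1-e^{-2\mu u}\big)}{{}_2F_1\big(\frac12,-\frac1{2\mu};1;1-e^{-2\mu u}\big)}=\frac kK.
\]

\section{Conclusions}\label{s:concl}

For Dynkin games with threshold equilibria, the laws of the maximum drawup and drawdown take the place that the laws of the supremum and infimum have in optimal stopping. They govern the dependence of the thresholds on the strikes for general payoffs, and they give the complete solution in the class of Theorem \ref{t:game}. They also serve as coordinates for the L\'evy process: they determine it, locally and globally, and among laws with log-convex densities they can be chosen freely.

As with the Wiener--Hopf factors, we do not claim elementary expressions for $p$ and $q$ from a given L\'evy triplet. The conditions of Theorem \ref{t:exist} are sufficient only, and a description of all pairs $(p,q)$ that arise remains open.

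\end{document}
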